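# The Best Error-Runtime Trade-off in Local-Update SGD Does Not Need Adaptive Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-update SGD saves communication by averaging the workers' models only occasionally, and many rules have been proposed for changing the averaging period during training. We determine how much such rules can gain in the worst case. We assign an explicit value $p(\tau)$ to a round of $\tau$ local steps. On smooth non-convex objectives, periods $\tau_1,\dots,\tau_R$ can reach gradient norm of order $\epsilon$ if and only if $\sum_j p(\tau_j)$ is at least of order $L\Delta/\epsilon^2$.

The lower bound holds on a single objective for all strategies at once. A strategy may know the objective and all future samples, give each worker its own learning rates in $[0,1/L]$, and mix models with arbitrary convex weights. It follows that a fixed period with a constant learning rate attains the best error-runtime trade-off up to universal constants. The result covers heterogeneous data and server learning rates, and extends to convex objectives. It also shows that, on strongly convex objectives, no schedule of plain averaging guarantees linear speed-up on $m$ workers with $o(m)$ rounds.

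## 1 Introduction

Training on a cluster takes two kinds of time: time to compute stochastic gradients and time to exchange models. Periodic-averaging SGD (PASGD), also called Local SGD or FedAvg, reduces the second by letting each of $m$ workers take $\tau$ steps between exchanges. Meanwhile the local models drift apart, which makes their gradients less useful. The choice of $\tau$ therefore determines how fast the error falls in wall-clock time.

**Varying the Communication Period.** Wang and Joshi (2019) posed the problem of finding a provably optimal error-runtime trade-off for this method. Their strategy, AdaComm, starts with a long period and shortens it as the loss falls. Later work often recommends lengthening the period instead (Haddadpour et al., 2019; Lin et al., 2020; Shen et al., 2021; Spiridonoff et al., 2021; Gu et al., 2024). Qin et al. (2022) find that a constant period minimizes their non-convex bound. These recommendations rest on upper bounds, approximations or experiments, so none of them excludes a much better rule.

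**Existing Lower Bounds.** The lower bounds we know for the drift caused by sampling noise fix one learning rate and one period (Woodworth et al., 2020; Glasgow et al., 2022). Patel et al. (2026) give recent constant-rate bounds for heterogeneous data. Karimireddy et al. (2020) let the rate change between rounds, in a noiseless heterogeneous problem.

Lower bounds for general algorithms (Woodworth et al., 2021; Tyurin and Richtárik, 2024) do cover varying schedules. However, mini-batch or single-worker methods match them up to logarithms, so they cannot detect the cost of drift. Fradin et al. (2025) argue that Local SGD is suboptimal in wall-clock time. In the non-convex case they rely on the best available upper bounds, and note that a lower bound is missing.

**Main Contributions.**

1. We give a necessary and sufficient condition for an arbitrary sequence of periods to reach a given accuracy on smooth non-convex objectives (Theorem 1). Necessity holds even if every parameter of the run is chosen in hindsight.
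2. We obtain the best error-runtime trade-off over all such strategies, under random computation and communication delays (Theorem 2). A fixed period attains it. Up to constants, this resolves the problem of Wang and Joshi under their assumptions.
3. We extend the characterization to convex objectives, and the lower bound to strongly convex ones (Theorem 3). The known round counts for linear speed-up turn out to be optimal over all schedules (Corollary 1).
4. We show that a server learning rate larger than one does change the order of the runtime, and we determine how large it must be.

The upper bounds follow the standard analysis of Karimireddy et al. (2020). The new work is in the lower bounds. They borrow the use of a fresh orthogonal noise direction at every step from Drori and Shamir (2020). The observation that dispersed local models bias their average appears in Glasgow et al. (2022) and Gu et al. (2023).

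## 2 Problem Framework

**Objective.** There are $m\ge2$ workers, all starting at $x_0$. They minimize $F=\frac1m\sum_i F_i$. Each $F_i$ is $L$-smooth, and $F(x_0)-\inf F\le\Delta$. Stochastic gradients have variance at most $\sigma^2$, with $\sigma>0$, and $\|\nabla F_i-\nabla F\|\le\zeta$. Appendix A lists these assumptions. The setting of Wang and Joshi is $\zeta=0$.

**Local-Update Strategies.** A run has $R$ rounds, with periods $\tau_1,\dots,\tau_R$ and $K=\sum_j\tau_j$ steps per worker. Fix a bound $\Gamma\ge1$ on the server learning rate. Round $j$ has three stages.

1. Worker $i$ starts at a point $x^{\rm in}$ and takes $\tau_j$ steps
$$x\leftarrow x-\eta_{i,k}\big(\nabla F_i(x)+\xi_{i,k}\big),\qquad 0\le\eta_{i,k}\le 1/L,$$
ending at $x^{\rm out}$. Here $\xi_{i,k}$ is the sampling noise.
2. It reports $x^{\rm in}+\gamma_j(x^{\rm out}-x^{\rm in})$, where $1\le\gamma_j\le\Gamma$. The round is *plain* if $\gamma_j=1$. Otherwise it is *extrapolated*, and each worker must satisfy the usual stability condition $\gamma_j\sum_k\eta_{i,k}\le1/(2L)$, the sum being over the round.
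3. Each worker restarts from any *reachable* point, meaning any convex combination of the iterates and reports produced so far.

The output may be any reachable point. A *strategy* chooses the periods, learning rates and combinations. In our lower bounds these choices may depend on anything, including the objective and future samples.

**Special Cases.** With $\Gamma=1$ the model contains PASGD, AdaComm, increasing and event-triggered periods, and learning-rate warm-up and decay. It also contains gradient clipping, gossip, weighted or stale averaging, and selection of the best worker. It does not contain momentum, coordinate-wise preconditioning or a varying mini-batch size.

**Computation Times and Communication Delay.** Following Wang and Joshi, local steps take i.i.d. times $Y_{i,k}$ with mean $\mathbb E[Y]>0$, and an exchange takes time $D$. A round is charged its expected duration
$$t(\tau)=\mathbb E\Big[\max_i\sum_{k=1}^{\tau}Y_{i,k}\Big]+\mathbb E[D].$$
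The last round need not end in an exchange, so we charge it only $\tau\,\mathbb E[Y]$. The *runtime* is the sum of these charges. In particular, strategies do not react to the realized delays.

## 3 Jointly Analyzing Schedules and Runtime

### 3.1 Error-Convergence of an Arbitrary Schedule

For a target accuracy $\epsilon>0$, put
$$s=\sigma/\epsilon,\qquad h=\zeta/\epsilon,\qquad q=\min\{1,\ m/s^2\}.$$
Call a period *long* if $h\le1$ and $\tau>s^2$. With the convention $\Gamma/0=\infty$, define
$$
\ell(\tau)=\begin{cases}\tau/s^2&\text{if $\tau$ is long},\\ \min\{1,\ \Gamma\sqrt\tau/s,\ \Gamma/h\}&\text{otherwise},\end{cases}
$$
$$
p(\tau)=\min\big\{\tau q,\ \max\{q,\ell(\tau)\}\big\},\qquad P=\sum_{j=1}^R p(\tau_j).\tag{1}
$$

These quantities measure the decrease in loss, in units of $\epsilon^2/L$. One synchronous step is worth $q$. A round is worth between one and $\tau$ synchronous steps, and within that range its value is the limit $\ell(\tau)$ imposed by drift. Throughout, $c>0$ denotes a universal constant.

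**Theorem 1 (Value of a communication schedule).** *Let $n=L\Delta/\epsilon^2\ge1$.*

*(a) For every $K$ there is an instance satisfying Assumptions 1–3 on which the following holds with probability at least $0.99$. Simultaneously for all strategies with at most $K$ steps and $P\le n$, every reachable point $x$ has $\|\nabla F(x)\|\ge c\epsilon$.*

*(b) For any periods with $P\ge n$ there is a strategy, fixed in advance, whose output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le36\epsilon^2$ on every instance satisfying Assumptions 1–3.*

Appendices B–D contain the proof. Since $P$ is symmetric in the periods, their order affects the worst-case error by at most a constant factor. A decreasing schedule and its reversal are equally good once their learning rates are tuned.

### 3.2 The Best Error-Runtime Trade-off

The least time per unit of progress is
$$
\theta=\min\Big\{\inf_{\tau\ge1}\frac{t(\tau)}{p(\tau)},\ \ \mathbb E[Y]\max\{1,s^2\}\Big\},
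$$
where the second entry is present only if $h\le1$.

**Theorem 2 (A fixed period is optimal).** *Let $n=L\Delta/\epsilon^2\ge1$.*

*(a) There is an instance on which, with probability at least $0.99$, no strategy of runtime at most $(n-1)\theta$ reaches a point with $\|\nabla F\|<c\epsilon$.*

*(b) Runtime $(n+1)\theta$ suffices for $\mathbb E\|\nabla F(\hat x)\|^2\le36\epsilon^2$. It is attained by uniform averaging with a fixed period and constant learning rates, or by constant-rate SGD with no communication.*

*(c) If $Y$ and $D$ are constants, then up to universal factors*
$$
n\theta\asymp\frac{L\Delta}{\epsilon^2}\,\min\Big\{\frac{Y+D}{q},\ \ \frac Yq+D+\frac{\sigma\sqrt{YD}+\zeta D}{\Gamma\epsilon},\ \ Y\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big\},\tag{2}
$$
*where the last entry is present only if $\zeta\le\epsilon$.*

The proof is in Appendix E. The three entries of (2) correspond to $\tau=1$, $\tau\approx D/Y$ and $\tau=\infty$.

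For $\zeta=0$, rescaling $\epsilon$ by a constant changes $n\theta$ by a bounded factor, so the constants in the accuracy can be moved into the runtime. If also $\Gamma=1$, the first two entries are what the fixed-period bound of Wang and Joshi gives after optimizing $\eta$ and $\tau$. Thus, whenever communication is worthwhile, no adaptive strategy improves the order of that bound.

**Remark 1 (Which parameters help).** Take $\zeta=0$, $s^2\ge m^{3/2}$ and $D=Ys^2/m$. Then (2) gives
$$\theta\asymp \frac{Ys^2}{m}\Big(1+\frac{\sqrt m}{\Gamma}\Big).$$
Synchronous SGD with local batch size $\lceil D/Y\rceil$ needs only $O(Ys^2/m)$ time per unit of progress. Plain averaging is therefore slower by a factor of order $\sqrt m$, however it is scheduled. Closing this gap requires $\Gamma=\Omega(\sqrt m)$. Fradin et al. (2025) show that scaling the server step by $\sqrt m$ is sufficient, and Theorem 2 shows that it is necessary in our model.

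### 3.3 Convex Objectives and Linear Speed-up

**Theorem 3 (Convex objectives).** *Let $n\ge1$, and define $P$ by (1).*

*(a) For every $K$ there is an instance with $\frac{L}{64n}$-strongly convex $F_i$ and $\|x_0-x^*\|\le\sqrt n\,\epsilon/L$ on which the following holds with probability at least $0.99$. For all strategies with at most $K$ steps and $P\le n$, every reachable point has $F(x)-F(x^*)\ge c\epsilon^2/L$.*

*(b) Suppose the $F_i$ are convex, $\|x_0-x^*\|\le\sqrt n\,\epsilon/L$, and either $\zeta=0$ or $\zeta>\epsilon$. If $P\ge n$, the strategy of Theorem 1(b) gives $\mathbb E F(\hat x)-F(x^*)\le17\epsilon^2/L$.*

For convex problems with $\|x_0-x^*\|\le B$, take $n=L^2B^2/\epsilon^2$. For $\mu$-strongly convex problems with $L\ge64\mu$, part (a) applies with $n=L/(64\mu)$. In each of our three classes, a single worker needs on the order of $ns^2$ steps when noise dominates. Linear speed-up thus means $K=O(ns^2/m)$.

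**Corollary 1 (Rounds needed for linear speed-up).** *Let $\zeta=0$ and $m\ge3\Lambda$. On the event in Theorem 1(a) or 3(a), any strategy that beats the stated accuracy with $K\le\Lambda ns^2/m$ steps uses*
$$R\ \ge\ \frac1{9\Lambda}\min\Big\{K,\ \frac{nm}{\Gamma^2}\Big\}$$
*rounds.*

Take $\Gamma=1$ and treat the problem constants as fixed.

- For non-convex and convex objectives, the bound is $\Omega(\min\{K,\ m^{3/2}K^{1/2}\})$. This matches the fixed-period results of Wang and Joshi (2018) and Khaled et al. (2020).
- For strongly convex objectives, it is $\Omega(\min\{K,\ mL/\mu\})$. Spiridonoff et al. (2021) achieve linear speed-up in $O(m)$ rounds with growing periods, and no schedule can improve that dependence on $m$.

## 4 An Objective That Resists Every Strategy

Write $x=(z,y)$ with $z\in\mathbb R$ and $y\in\mathbb R^2\times\mathbb R^d$, and let $x_0=0$ and $L=1$. Our objectives have a valley along the $z$-axis. The gradient pushes a worker forward on the valley floor and backward on the walls, while noise drives the workers up the walls.

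**Definition 1 (Gates).** Let $\varphi=-\partial_zF$. We say that $F$ has *$J$ gates of radius $r$* if two conditions hold. First, $\nabla_yF=\kappa(x)\,y$ with $0\le\kappa(x)\le1$. Second, there are $0\le g_1<\dots<g_J$, spaced at least $4$ apart, such that each $g=g_j$ satisfies:

- **(G1)** $\varphi\le1$ when $z\in[g,g+4]$;
- **(G2)** $\varphi\le-4$ when $z\in[g,g+4]$ and $\|y\|>r$;
- **(G3)** $\varphi\le1+g-z$ when $z<g$.

Condition (G3) prevents a worker from jumping over a gate.

Given such an $F$, worker $i$ uses the sample loss $F(x)+\langle b_i+\xi,\,y\rangle$. The vectors $b_i=\zeta\big(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m\big)$ lie in the $\mathbb R^2$ factor and sum to zero. The sample $\xi$ is uniform on $\{\pm\sigma e_1,\dots,\pm\sigma e_d\}$ in the $\mathbb R^d$ factor. With $d=50(mK)^2$, a union bound shows that the $mK$ samples are pairwise orthogonal with probability at least $0.99$. This is the only use of probability in the lower bounds.

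**Lemma 1 (Cost of crossing gates).** *Let $F$ have $J$ gates of radius $r$, set $\epsilon=8r$, and suppose the samples are pairwise orthogonal. If $6P+1\le J$, then every reachable point has $z\le g_J+4$.*

The proof tracks a potential that balances forward motion against the noise it creates. The potential is convex, so no form of averaging can increase it.

It remains to construct objectives with many gates. The non-convex case needs a constant radius $r$, and here smoothness is an obstacle. At height $\|y\|=w$, it forces $|F(z,y)-F(z,0)|=O(w^2)$. The backward push on the walls must therefore be repaid by a forward push somewhere, and an adaptive strategy can choose its height to exploit this. We make the repayment at height $w$ on only a fraction $w^{-1/2}$ of the valley. These fractions are summable over dyadic heights, so much of the valley pushes backward at all large heights at once.

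## 5 Concluding Remarks

For learning rates up to $1/L$, the worst-case value of a communication schedule is a sum of separate contributions from its rounds. The best use of wall-clock time is to repeat the round with the highest value per second. This is consistent with the constant-factor gains measured for AdaComm, and it does not limit gains on a particular objective.

Our constants are far from sharp, and the hard instances are high-dimensional. If both learning-rate caps are multiplied by $C\ge1$, Theorem 1(a) applied with smoothness $L/C$ still holds with $n/C$ in place of $n$, provided $n\ge C$. Unbounded learning rates, momentum and preconditioning remain outside the result.

## A Assumptions

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$. Theorem 3 replaces the second condition by its bound on $\|x_0-x^*\|$.

**Assumption 2 (Sampling noise).** Samples are independent across workers and steps. At any fixed point, the noise $\xi$ has mean zero and $\mathbb E\|\xi\|^2\le\sigma^2$.

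**Assumption 3 (Heterogeneity).** For all $i$ and $x$, $\|\nabla F_i(x)-\nabla F(x)\|\le\zeta$.

## B Proof of Lemma 1: Cost of Crossing Gates

### B.1 Notation

Since $\epsilon=8r$, we have $\sigma=8rs$ and $\zeta=8rh$. A step of worker $i$ is
$$z^+=z+\eta\varphi,\qquad y^+=(1-\eta\kappa)y-\eta b_i-\eta\xi,\qquad 0\le\eta\le1.\tag{3}$$
By induction, $y$ lies in the span of $b_1,\dots,b_m$ and the earlier samples. Hence $\xi\perp y$. Call a step *low* if it is taken from a point with $\|y\|\le r$, and *high* otherwise.

### B.2 Bounding the Low Steps

**Lemma 2.** *Consider $\tau$ consecutive steps of one worker within a round. Let $S$ be the sum of the learning rates of its low steps, omitting the last low step.*

*(a) If $\tau\le s^2$, then $S\le\sqrt\tau/(2s)$.*

*(b) If $h>1$, then $S\le1/(2h)$.*

*Proof.* We may assume that there is a low step.

(a) Let $V$ be the squared norm of the $\mathbb R^d$ component of $y$. By (3),
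$$V^+=(1-\eta\kappa)^2V+\eta^2\sigma^2.$$
Cauchy–Schwarz applied to $1=(1-\eta\kappa)+\eta\kappa$ gives $1/V^+\le1/V+1/\sigma^2$, with $1/0=\infty$. At the last low step $V\le r^2$. At every earlier step, therefore,
$$1/V\ge1/r^2-\tau/\sigma^2\ge1/(2r^2),$$
and so $V^+\ge V-4r^2\eta+\eta^2\sigma^2$.

Sum this over all steps before the last low one, and let $S'\ge S$ be the sum of their learning rates. We obtain
$$\sigma^2S'^2/\tau\le\sigma^2\sum\eta^2\le r^2(1+4S').$$
With $a=\sqrt\tau/(8s)\le1/8$, this reads $S'^2\le a^2(1+4S')$. Thus $S'\le a+4a^2\le2a$.

(b) Let $v=-\langle y,b_i\rangle/\zeta$, so that $v^+=(1-\eta\kappa)v+\eta\zeta$. If $v>r$, then $v^+\ge(1-\eta)v+\eta\zeta>r$, and no later step is low. Hence $v\le r$ up to the last low step, and until then $v^+\ge v+\eta\zeta/2$. Between the first and last low steps, $v$ rises by at most $2r$. Thus $S\le4r/\zeta=1/(2h)$. ∎

### B.3 Dividing the Run into Blocks

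The *weight* of a step in round $j$ is $u=\gamma_j\eta\le1$. A *block* is a stretch of consecutive steps in a plain round, or an entire extrapolated round. In each block we *mark* at most $k\ge1$ steps per worker, and choose $\delta\le1/2$, so that for every worker:

- its unmarked low steps have total weight at most $\delta$;
- all its low steps have total weight at most $3/2$.

The *price* of the block is $\min\{1,\ kq+2\delta\}$. We claim that a round of period $\tau$ can be divided into blocks of total price at most $3p(\tau)$. There are three constructions.

*Any round has a division of price at most $\tau q$.* Mark every step and take $\delta=0$. Use one-step blocks in a plain round, and a single block with $k=\tau$ in an extrapolated round.

*If $\tau$ is not long, there is a division of price at most $q+\ell(\tau)$.* Use one block and mark each worker's last low step. At least one part of Lemma 2 applies, and the bound in any part that does not apply is at least $1/2$. Hence $2S\le\min\{1,\sqrt\tau/s,1/h\}$. Together with the stability condition for extrapolated rounds, this gives $2\gamma_jS\le\ell(\tau)$. Take $\delta=\ell(\tau)/2$.

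*If $\tau$ is long, there is a division of price at most $3\ell(\tau)$.* An extrapolated round has price at most $1\le\ell(\tau)$. Cut a plain round into at most $3\tau/s^2$ blocks of length at most $\max\{1,\lfloor s^2\rfloor\}$, and mark each worker's last low step in each. Lemma 2(a) allows $\delta=1/2$, and one-step blocks allow $\delta=0$.

The cheapest applicable construction costs at most $\min\{\tau q,\ 3\max\{q,\ell(\tau)\}\}\le3p(\tau)$, as claimed.

Now group consecutive blocks greedily into *phases* of total price at most $1$. Any two consecutive phases have total price above $1$, so there are at most $6P+1\le J$ phases. Lemma 1 follows by applying the next lemma to phase $j$ and gate $g_j$, for each $j$ in turn.

### B.4 At Most One Gate per Phase

**Lemma 3.** *Let $g$ be a gate. If all reachable points have $z\le g+1$ when a phase begins, then all have $z\le g+4$ when it ends.*

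*Proof.* If the phase has only one block, remove all its marks and replace $\delta$ by $3/2$. Otherwise every price in the phase is below $1$. In that case $q=m/s^2$, at most $s^2$ steps are marked in total, and $2\sum\delta\le1$.

Define
$$M(x)=-\frac1{\sigma^2}\sum_{\text{marked steps of the phase}}\langle\xi,y\rangle,\qquad \Psi(x)=z-2\min\{M(x),1\}.$$
The function $M$ is linear and $\Psi$ is convex. Moreover, $M=0$ at all points produced before the phase. By orthogonality,
$$M(x)\le sr/\sigma=1/8\quad\text{whenever }\|y\|\le r.\tag{4}$$

For a worker at $x$ in a round with server rate $\gamma$, put $\tilde x=x^{\rm in}+\gamma(x-x^{\rm in})$. This point equals $x$ in a plain round, and it equals the report at the end of any round. Write $\tilde z$ for its first coordinate and $\tilde M=M(\tilde x)$. A step of weight $u$ gives
$$\tilde z^+=\tilde z+u\varphi(x),\qquad \tilde M^+=\tilde M-u\kappa M(x)+u\,\mathbf 1\{\text{marked}\}.\tag{5}$$

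We first show that
$$0\le M(x)\le2\tilde M,\qquad\text{and}\qquad\tilde M+u/2\le1\ \text{ at a low step}.\tag{6}$$
In a plain round, these follow from (4) and (5). In an extrapolated round, let $U\le1/(2\gamma)$ be the sum of the learning rates used so far. Then
$$M(x)=\lambda M(x^{\rm in})+N,\qquad 1-U\le\lambda\le1,\quad 0\le N\le U.$$
Consequently
$$\tilde M=\big(1-\gamma(1-\lambda)\big)M(x^{\rm in})+\gamma N\ge M(x)/2.$$
At a low step, $M(x^{\rm in})\le2M(x)\le1/4$, so $\tilde M+u\le1/4+\gamma(U+\eta)\le3/4$. Convex combinations preserve $M\ge0$, which completes the induction for (6).

Next consider a step taken from a point with $z\le g+4$. There are four cases.

1. **A high step with $z\ge g$.** By (G2), $\tilde z$ falls by at least $4u$. By (5) and (6), $\tilde M^+\ge\max\{0,1-2u\}\tilde M$. Hence $2\min\{\tilde M,1\}$ falls by at most $4u$, and $\Psi(\tilde x)$ does not increase.

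2. **A marked low step with $z\ge g$.** By (G1), $\tilde z$ rises by at most $u$. By (4), $\tilde M^+\ge\tilde M+u/2$. By (6), $2\min\{\tilde M,1\}$ then rises by at least $u$, so $\Psi(\tilde x)$ does not increase.

3. **An unmarked low step with $z\ge g$.** By (G1) and (4), $\Psi(\tilde x)$ rises by at most $u+u/4\le2u$.

4. **A step with $z<g$.** We show that $\Psi(\tilde x^+)\le\tilde z^+\le g+1$. In a plain round this follows from (G3). In an extrapolated round, let $z_{\min}<g$ be the worker's smallest value of $z$ so far in the round. When it was attained, $\tilde z\le z_{\min}$. By (G1) and (G3), every step from then on has $\varphi\le g+1-z_{\min}$. These steps have total weight at most $1$, so $\tilde z^+\le g+1$.

Let $H$ be the maximum of $g+1$ and all values of $\Psi(\tilde x)$ seen so far in the phase. Each iterate lies on the segment from $x^{\rm in}$ to $\tilde x$, and $\Psi$ is convex. So $\Psi\le H$ at every reachable point. The four cases show that a block raises $H$ by at most $2\delta$.

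In a phase with one block, $M\equiv0$ and $z\le H\le g+4$. In any other phase, $H\le g+2$ and $z\le H+2\le g+4$. These bounds hold after every step by induction, which also justifies the assumption $z\le g+4$ in the case analysis. ∎

## C Proof of Theorems 1(a) and 3(a): The Hard Objectives

Set $J=\lceil6n\rceil+1$, so that $7\le J\le8n$. We construct $1$-smooth objectives with $J$ gates of radius $r$. To restore units, use
$$x\mapsto\frac{\omega^2}{L}\,F(Lx/\omega),\qquad\omega=\frac{\epsilon}{8r}.$$
This function is $L$-smooth. A run on it corresponds to a run on $F$ with learning rates multiplied by $L$, and with $\sigma,\zeta,\epsilon$ divided by $\omega$. The quantities $s,h,P$ are unchanged, so Lemma 1 applies whenever $P\le n$.

### C.1 The Non-Convex Objective

**Construction.** Fix a smooth $\beta\ge0$ supported in $[0,1]$ with integral $1$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $w$ range over $w_0,2w_0,4w_0,\dots$, where $w_0$ is a large universal constant.

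The *resets* at scale $w$ are the intervals $[a,a+w]$ with $a\in(\mathbb Z+\frac12)w^{3/2}$. Define the sawtooth function
$$A_w(z)=5\int_0^z\Big(1-\sqrt w\sum_a\beta\Big(\frac{v-a}{w}\Big)\Big)\,dv.$$
It has period $w^{3/2}$, and its slope is $5$ outside the resets. For a universal $C$,
$$|A_w|\le5w^{3/2},\qquad|A_w'|\le C\sqrt w,\qquad|A_w''|\le C/\sqrt w.$$

Write $\rho=\|y\|$, and let $\psi_w(\rho)=\chi(\rho/w)-\chi(\rho/(2w))$. These functions are nonnegative, are supported in $[w,4w]$, and sum to $\chi(\rho/w_0)$.

Put $Z=8J$. Let $Q(z)=z$ for $z\le Z$, and let $Q'$ fall linearly to zero on $[Z,Z+4]$ and remain zero afterwards. Define
$$F(z,y)=-Q(z)+\frac{\rho^2}4+G(z,\rho),\qquad G(z,\rho)=\sum_w\psi_w(\rho)A_w(z).$$

**Smoothness and range.** At most three scales contribute near any $\rho$, and $G=0$ for $\rho\le w_0$. Each of
$$\partial_{zz}G,\qquad\partial_{z\rho}G,\qquad\partial_{\rho\rho}G,\qquad\rho^{-1}\partial_\rho G$$
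is $O(w_0^{-1/2})$. These quantities determine the Hessian of $(z,y)\mapsto G(z,\|y\|)$. For large $w_0$ its norm is at most $1/4$, in every dimension. Thus $F$ is $1$-smooth, and $\nabla_yF=\kappa y$ with $\kappa\in[\frac14,\frac34]$.

For $\rho\ge w_0$ we have $|G|\le5\rho^{3/2}\le\rho^2/4$. Hence $F(0)-\inf F\le Z+2\le66n$.

**Large gradients.** Let $z\le Z$. If $\rho\le w_0$, then $\partial_zF=-1$. Otherwise $\|\nabla_yF\|\ge w_0/4$. In both cases $\|\nabla F\|\ge1$.

**Gates.** Start with the $2J$ candidates $0,4,\dots,Z-4$. Discard each candidate that lies in $[a-4,\,a+2w]$ for some reset $[a,a+w]$.

Resets with $a<0$ discard nothing. For $a=(k+\frac12)w^{3/2}$ with $k\ge0$, we have $a-4\ge(k+1)w^{3/2}/4$. So at most $4Zw^{-3/2}$ resets of scale $w$ matter, and each discards at most $w$ candidates. For large $w_0$, the total number discarded is at most
$$32J\sum_ww^{-1/2}\le J.$$

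Choose $J$ surviving candidates, and let $g$ be one of them. The interval $[g,g+4]$ meets no reset, so $\varphi=1-5\chi(\rho/w_0)$ there. This gives (G1) and (G2) with $r=2w_0$.

For (G3), let $z<g$. If $z$ lies in a reset $[a,a+w]$, then $g>a+2w$, and so $-A_w'(z)\le C\sqrt w\le w\le g-z$. If $z$ lies in no reset of scale $w$, then $-A_w'(z)=-5$. Summing with the weights $\psi_w$ gives $\varphi\le1+g-z$.

By Lemma 1, every reachable point has $z\le Z$. After rescaling, its gradient norm is at least $\omega=\epsilon/(16w_0)$. The initial gap is at most $66n\omega^2/L\le\Delta$. This proves Theorem 1(a). ∎

### C.2 The Strongly Convex Objective

Now put $Z=4J$, so that $28\le Z\le32n$. Let $\phi(v)=v^2/4$ for $0\le v\le2Z$, and $\phi(v)=Zv-Z^2$ for $v>2Z$. Define
$$F(x)=\phi\big(\|x-(4Z,0)\|\big)+(Z-1)z+\frac{\|x\|^2}{4Z}.$$
The first term is convex, $\frac12$-smooth and $Z$-Lipschitz. Thus $F$ is $1$-smooth and $\frac1{2Z}$-strongly convex, and $\nabla_yF=\kappa y$ with $0<\kappa\le1$.

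For $z\le2Z$, we have $F(z,0)=F(0)-z+z^2/(4Z)$. The minimizer is therefore $(2Z,0)$. Since $F$ increases with $\|y\|$, every point with $z\le Z$ has suboptimality at least $Z/4$.

Take the gates $0,4,\dots,Z-4$, with $r^2=320Z$. Everywhere $\varphi\le1-z/(2Z)$, which gives (G1) and (G3). For $z\in[0,Z]$ and $\|y\|>r$,
$$\varphi\le1-Z\Big(1-\frac{4Z-z}{\sqrt{(4Z-z)^2+\|y\|^2}}\Big)\le1-Z\Big(1-\frac1{\sqrt{1+20/Z}}\Big)\le-4.$$
The last step uses $1-(1+v)^{-1/2}\ge v/4$ on $[0,1]$. This proves (G2).

By Lemma 1, every reachable point has $z\le Z$. After rescaling:

- the strong convexity constant is $L/(2Z)\ge L/(64n)$;
- $\|x^*\|^2=4Z^2\omega^2/L^2=Z\epsilon^2/(5120L^2)\le n\epsilon^2/L^2$;
- the suboptimality is at least $Z\omega^2/(4L)=\epsilon^2/(81920L)$.

This proves Theorem 3(a). ∎

## D Proof of Theorems 1(b) and 3(b): Attaining the Bound

Rescale so that $L=1$. All workers begin a round of period $\tau$ at a common point $x$. Write $p=p(\tau)$ and $\mathcal G=\|\nabla F(x)\|^2$. Expectations below are conditional on $x$.

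**Case 1: $p=q$, or $\tau$ is not long.** Here $p\le1$. Let $\tau'=1$ if $p=q$, and $\tau'=\tau$ otherwise. Put $a=p/16$. Each worker takes $\tau'$ steps with $\eta=a/(\Gamma\tau')$, and any remaining steps with rate zero. Use server rate $\Gamma$ and average the reports uniformly. Then
$$x^+=x-a\big(\nabla F(x)+e+\nu\big),\tag{7}$$
where $e$ is the average of $\nabla F_i(x_{i,k})-\nabla F_i(x)$ over these steps, and $\nu$ is the average noise. We have $\mathbb E\nu=0$. Since $p\le\tau'q$, we also have $a\,\mathbb E\|\nu\|^2\le\epsilon^2/16$.

Let $W^2$ be the largest value of $\mathbb E\|x_{i,k}-x\|^2$ over the points where these gradients are evaluated. If $\tau'=1$, then $W=0$. Otherwise $p\le\ell(\tau)$, and Minkowski's inequality gives
$$W\le\eta\tau\big(W+\sqrt{\mathcal G}+\zeta\big)+\eta\sigma\sqrt\tau\le\frac{W+\sqrt{\mathcal G}+2\epsilon}{16}.$$
Hence $\mathbb E\|e\|^2\le W^2\le(\mathcal G+\epsilon^2)/45$.

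**Case 2: $p>q$ and $\tau$ is long.** Worker 1 takes $\tau$ steps with rate $a=p/(16\tau)\le\min\{1,s^{-2}\}/16$, and all workers restart from its model. Each of its steps has the form (7), with $\|e\|\le\zeta\le\epsilon$ and $a\,\mathbb E\|\nu\|^2\le\epsilon^2/16$.

In both cases $a\le1/16$. Over the whole run, the values of $a$ sum to $P/16$. Output the starting point of one update (7), chosen with probability proportional to its $a$.

**Non-convex objectives.** In both cases $\mathbb E\|e\|^2\le\mathcal G/45+\epsilon^2$. By smoothness,
$$
\begin{aligned}
\mathbb EF(x^+)-F(x)&\le-a\mathcal G+a\Big(\frac{\mathcal G}4+\mathbb E\|e\|^2\Big)+\frac{3a^2}2\big(\mathcal G+\mathbb E\|e\|^2+\mathbb E\|\nu\|^2\big)\\
&\le-\frac a2\mathcal G+2a\epsilon^2.
\end{aligned}
$$
Summing over the updates gives $\mathbb E\|\nabla F(\hat x)\|^2\le32\Delta/P+4\epsilon^2\le36\epsilon^2$.

**Convex objectives.** Under the hypothesis of Theorem 3(b), Case 2 occurs only if $\zeta=0$. There $e=0$, and we set $W=0$. Convexity and smoothness give
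$$\langle\nabla F_i(x_{i,k}),\,x-x^*\rangle\ge F_i(x)-F_i(x^*)-\tfrac12\|x_{i,k}-x\|^2.$$
Write $\mathcal E=F(x)-F(x^*)$, so that $\mathcal G\le2\mathcal E$. Then
$$
\begin{aligned}
\mathbb E\|x^+-x^*\|^2-\|x-x^*\|^2&\le-2a\mathcal E+aW^2+3a^2\big(\mathcal G+W^2+\mathbb E\|\nu\|^2\big)\\
&\le-a\mathcal E+a\epsilon^2.
\end{aligned}
$$
Summing gives $\mathbb EF(\hat x)-F(x^*)\le16\|x_0-x^*\|^2/P+\epsilon^2\le17\epsilon^2$. ∎

## E Proof of Theorem 2 and Corollary 1: Runtime and Rounds

We use two consequences of (1):

- If $p(\tau)>1$, then $\tau$ is long and $p(\tau)\le\tau/\max\{1,s^2\}$.
- If $q<p(\tau)\le1$, then $\tau$ is not long.

**Part (a).** Every round except the last has $p(\tau)\le t(\tau)/\theta$. The last has $p(\tau)\le1$ or $p(\tau)\le\tau\,\mathbb E[Y]/\theta$. Runtime at most $(n-1)\theta$ therefore implies $P\le n$. It also implies $K\le n\theta/\mathbb E[Y]$, so one instance from Theorem 1(a) serves for all such strategies.

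**Part (b).** Suppose first that $h\le1$ and $\theta=\mathbb E[Y]\max\{1,s^2\}$. Use one round of length $\lfloor n\max\{1,s^2\}\rfloor+1$. It has $p>n$, falls under Case 2 of Appendix D, and takes time at most $(n+1)\theta$.

Otherwise, periods with $p(\tau)>1$ do not affect $\theta$. Since $t(\tau)\to\infty$, the infimum is attained at some $\tau$ with $p(\tau)\le1$. If $p(\tau)=q$, we may take $\tau=1$. Case 1 of Appendix D then uses constant rates and uniform averaging. Repeating this round $\lceil n/p(\tau)\rceil$ times gives $P\ge n$ in time at most $(n+1)\theta$.

**Part (c).** Periods with $p(\tau)=q$ give the first entry of (2), attained at $\tau=1$. Periods with $p(\tau)>1$ cost at least $Y\max\{1,s^2\}$ per unit of progress. For every other period,
$$\frac{t(\tau)}{p(\tau)}=(\tau Y+D)\max\Big\{\frac1{\tau q},\,1,\,\frac s{\Gamma\sqrt\tau},\,\frac h\Gamma\Big\}\ge\max\Big\{\frac Yq,\,D,\,\frac{s\sqrt{YD}}\Gamma,\,\frac{hD}\Gamma\Big\}.$$
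Conversely, if $D>Y$, the period $\lceil D/Y\rceil$ has $t/p$ at most three times the last maximum. If $D\le Y$, the period $1$ has $t/p\le2Y/q$. This proves (2). ∎

**Corollary 1.** A successful strategy has $P>n$. By (1) and Cauchy–Schwarz,
$$n<P\le\frac{Rm}{s^2}+\frac{\Gamma\sqrt{RK}}s+\frac K{s^2}.$$
The last term is at most $n/3$, so one of the other two exceeds $n/3$. If it is the first, then $R>K/(3\Lambda)$. If it is the second, then $R>n^2s^2/(9\Gamma^2K)\ge nm/(9\Lambda\Gamma^2)$. ∎
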